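# The number of Feynman–Kac iterations for optimal consumption and investment in markets with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Feynman–Kac scheme of Berdjane and Pergamenshchikov for optimal consumption and investment with utility $x^\gamma$, $0<\gamma<1$. The market has bounded smooth coefficients driven by a diffusion factor. We ask how many iterations, started from the terminal condition, are needed before the scheme gives a usable strategy. There is a phase transition at $\rho^2\gamma=1/2$, where $\rho^2>0$ is the unhedgeable share of the factor's variance. Fix any such market with a nonnegative interest rate, and let the weight $b^{1-\gamma}$ of terminal wealth tend to zero. Then the number of iterations has order $\ln\ln(1/b)$ below the threshold and order $\ln(1/b)$ otherwise. Above the threshold it is the position of a front of Fisher–KPP type, with Bramson's logarithmic correction. Off the threshold we find this number up to a bounded error, and we show that the utility of the computed strategies passes from nearly zero to nearly optimal in a bounded number of steps. The upper bounds do not depend on the market coefficients or on the dimension.

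## 1 Introduction

In an incomplete factor market, Merton's consumption problem generally has no explicit solution. The power transformation of Zariphopoulou [15] reduces its Hamilton–Jacobi–Bellman (HJB) equation to a semilinear one. Developing an approach of Delong and Klüppelberg [5], Berdjane and Pergamenshchikov [1] solve this equation by iterating a Feynman–Kac mapping. They prove that the error after $n$ steps is $O(n^{-\delta n})$ for some $\delta>0$. Bounds of the same kind are obtained in [2] for an Ornstein–Uhlenbeck factor and in [12] for recursive utility. Hutzenthaler, Kruse and Nguyen [10] prove the bound $C^n/n!$ for Picard iterations of backward equations with a Lipschitz, gradient-free nonlinearity. They show by a linear example that this order is attained.

These bounds describe the last stage of the convergence, but do not say when it begins. The bounds of [1, 2], for instance, give no information until $n$ exceeds the horizon $T$. The closest result on the earlier stage is due to Gutekunst, Herdegen and Hobson [8]. For an infinite horizon and an independent factor with finitely many states, they show that the iteration is a contraction when the relative risk aversion exceeds $1/2$. In our notation this is the condition $\rho^2\gamma<1/2$.

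In this paper we determine when the scheme starts to work, on both sides of this threshold and at the threshold. The relevant measure of time turns out to be the integrated optimal consumption rate. Measured in this time, the relative error in any market of [1] lies between two solutions of one scalar recursion. The derivatives of these solutions form a chain of equations of Lotka–Volterra type. For $\rho^2\gamma>1/2$ the zero state of the chain is unstable, and the error invades it as a front. In particular, for the problem of [1], the worst-case number of iterations has order $\ln\ln T$ below the threshold and $\ln T$ otherwise.

Fronts in successive approximations are known from random trees. The iteration $f_{n+1}'=f_n^2$ describes the height of a binary search tree, found by Reed [14] and Drmota [6]. Itoh and Krapivsky [11] give a heuristic front analysis of a related recursion. The logarithmic correction goes back to Bramson [4]. Our barriers adapt the method of Hamel, Nolen, Roquejoffre and Ryzhik [9], which was carried over to a lattice in [3].

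The results of [3, 4, 9] use the KPP condition, which says that the nonlinearity is dominated by its linearization. Our mapping reverses order, and this condition fails at every second step. We overcome this by a fractional linear substitution that depends on the parity of the step.

Section 2 describes the model, Section 3 states the results, and Section 4 gives an example. Sections 5 and 6 reduce the error and the utility loss to the scalar recursion, which is studied in Section 7. The main theorems are proved in Section 8. The barriers are constructed in the Appendix.

## 2 Market model

Let $W$ and $V$ be independent Brownian motions in $\mathbb R^d$ and $\mathbb R^m$. As in [1], the factor $Y$ and the wealth $X$ satisfy
$$dY_t=F(t,Y_t)\,dt+\beta\,dU_t,\qquad U=\rho V+\sqrt{1-\rho^2}\,\sigma_*W,$$
$$dX_t=X_t\big(r(t,Y_t)+\pi_t^\top\theta(t,Y_t)-c_t\big)dt+X_t\pi_t^\top dW_t .$$
Here $r$ is the interest rate, $\theta$ is the risk premium, $\beta>0$, $\sigma_*\sigma_*^\top=I_m$ and $0<\rho\le1$. (For $\rho=0$ the scheme below is exact after one step.)

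A strategy $\vartheta=(\pi,c)$ is progressively measurable, with $c\ge0$ and $\int_0^T(|\pi_t|^2+c_t)dt<\infty$ a.s. For $0<\gamma<1$ and $b>0$ the agent maximizes
$$J(x,y,\vartheta)=\mathbf E_{x,y}\Big(\int_0^T(c_tX_t)^\gamma dt+b^{1-\gamma}X_T^\gamma\Big).$$
The problem of [1] has $b=1$. Rescaling time reduces a general $b$ to this case, with horizon $T/b$. The limit $b\to0$ is the pure consumption problem.

### 2.1 Conditions

Put $\mathcal K=[0,T]\times\mathbb R^m$. The following condition is assumed throughout.

**A)** *The functions $r,\theta,F$ are bounded on $\mathcal K$ and have bounded continuous first derivatives.*

The conditions of [1] imply **A)** and $r\ge0$. We allow $r<0$ in order to include impatience, since discounting utility at rate $\delta_0$ amounts to replacing $r$ by $r-\delta_0/\gamma$ with $\theta$ unchanged.

### 2.2 The HJB equation

Set
$$q=\frac1{1-\rho^2\gamma},\qquad p=q-1,\qquad \varepsilon=(1-\gamma)q,$$
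so that $p=1$ exactly when $\rho^2\gamma=1/2$. Set also
$$Q=\frac\gamma\varepsilon\Big(r+\frac{|\theta|^2}{2(1-\gamma)}\Big),\qquad 
\mathcal Af=\Big(F+\frac{\gamma\beta\sqrt{1-\rho^2}}{1-\gamma}\sigma_*\theta\Big)^{\!\top} D_yf+\frac{\beta^2}2\operatorname{tr}D_{yy}f .$$
The optimal value is $x^\gamma h^\varepsilon(0,y)$, where
$$h_t+\mathcal Ah+Qh+q^{-1}h^{-p}=0,\qquad h(T,\cdot)=b^{1/q}.\tag{2.1}$$
The optimal strategy is $(\pi^*,c^*)=(\pi_h,c_h)$, where for a positive function $f$ we write
$$\pi_f=\frac{\theta+\varepsilon\beta\sqrt{1-\rho^2}\,\sigma_*^\top D_y\ln f}{1-\gamma},\qquad c_f=f^{-q}.$$

Let $\eta$ be the diffusion with generator $\mathcal A$ and $\eta_t=y$, and let $\mathcal G_s=\exp\int_t^sQ(u,\eta_u)du$. The scheme of [1] is
$$h_0\equiv b^{1/q},\quad h_n=\mathcal L_{h_{n-1}},\qquad 
\mathcal L_f(t,y)=\mathbf E\Big(b^{1/q}\mathcal G_T+\frac1q\int_t^T\mathcal G_s\,f^{-p}(s,\eta_s)\,ds\Big).$$
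Its $n$th strategy is $\vartheta_n=(\pi_{h_n},c_{h_n})$.

We use the following standard facts. The functions $h$ and $h_n$ belong to $C^{1,2}(\mathcal K)$, are bounded together with their derivatives, and are bounded away from zero. Moreover, $h=\mathcal L_h$ and
$$(\partial_t+\mathcal A+Q)h_n=-q^{-1}h_{n-1}^{-p}.\tag{2.2}$$
See [1] and [13, Ch. IV, Theorem 5.1]. The sign of $r$ plays no role in these facts, because $\mathcal L_f\ge b^{1/q}e^{-T\sup|Q|}$ and $z^{-p}$ is bounded and Lipschitz above this level.

## 3 Main results

We measure the error of $h_n$ and the efficiency of $\vartheta_n$ by
$$\Delta_n(t,y)=\Big|\ln\frac{h_n(t,y)}{h(t,y)}\Big|,\qquad 
\mathrm{Eff}_n(y)=\frac{J(x,y,\vartheta_n)}{\sup_\vartheta J(x,y,\vartheta)} .$$
The efficiency does not depend on $x$. We also introduce two consumption clocks,
$$\underline S(t)=\frac1q\int_t^T\inf_yc^*(u,y)\,du,\qquad \overline S(t)=\frac1q\int_t^T\sup_yc^*(u,y)\,du .$$

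If $Q$ equals a constant $a$, then $h^q=e^{qa(T-t)}\big(b+\int_0^{T-t}e^{-qau}du\big)$. Hence, if $Q_-\le Q\le Q_+$ for constants $Q_\pm$, the comparison principle for (2.1) gives
$$S_{Q_+}\le\underline S(0)\le\overline S(0)\le S_{Q_-},\qquad S_a=\frac1q\ln\Big(1+\frac1b\int_0^Te^{-qau}du\Big).\tag{3.1}$$

For $p>1$, let $\omega\in(0,1)$ be the unique root of $p(1-\omega)e^\omega=1$, and put $v=(1-\omega)^{-1}=pe^\omega$. For $s\ge0$ define
$$\mathbf n(s)=\begin{cases}\dfrac{\ln(1+s)}{\ln(1/p)},&\rho^2\gamma<1/2,\\[3mm] s+\sqrt{\tfrac12\,s\ln(1+s)},&\rho^2\gamma=1/2,\\[2mm] vs-\dfrac3{2\omega}\ln(1+s),&\rho^2\gamma>1/2.\end{cases}$$
This function is Lipschitz in each case. Put $w(s)=\sqrt{1+s}$ if $\rho^2\gamma=1/2$, and $w(s)=1$ otherwise.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\gamma,\rho,\delta$, with the following property. Assume* **A)** *and $Q\ge0$, and let $0\le s_-\le\underline S(0)$ and $s_+\ge\overline S(0)$.*

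*(i) If $n\ge\mathbf n(s_+)+Cw(s_+)$, then $\sup_{\mathcal K}\Delta_n\le\delta$ and $\inf_y\mathrm{Eff}_n(y)\ge1-\delta$.*

*(ii) If $0\le n\le\mathbf n(s_-)-Cw(s_-)$, then $\inf_y\Delta_n(0,y)\ge1/\delta$ and $\sup_y\mathrm{Eff}_n(y)\le\delta$.*

Let $N_\delta$ be the least $N$ such that $\sup_{\mathcal K}\Delta_n\le\delta$ for all $n\ge N$.

**Corollary 3.2.** *Assume* **A)** *and $Q\ge0$. Let $\delta\in(0,1)$ and $s_*=(1-\rho^2\gamma)\ln(1+T/b)$. Then, with $C=C(\gamma,\rho,\delta)$,*
$$\mathbf n(s_*)-C\big(w(s_*)+T\sup Q\big)\le N_\delta\le\mathbf n(s_*)+Cw(s_*).$$
*In particular, for every fixed market and horizon, as $\ell=\ln(1/b)\to\infty$,*
$$N_\delta=\begin{cases}\dfrac{\ln\ell}{\ln(1/p)}+O(1),&\rho^2\gamma<1/2,\\[3mm] \dfrac\ell2+\dfrac12\sqrt{\ell\ln\ell}+O(\sqrt\ell),&\rho^2\gamma=1/2,\\[3mm] \dfrac{1-\rho^2\gamma}{1-\omega}\,\ell-\dfrac3{2\omega}\ln\ell+O(1),&\rho^2\gamma>1/2.\end{cases}$$
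*For $b=1$ and $\ell=\ln T\to\infty$, the same formulas give the supremum of $N_\delta$ over all these markets. All the statements remain true if $N_\delta$ is defined by the requirement $\inf_y\mathrm{Eff}_n\ge1-\delta$.*

For an impatient agent the transition is stronger. When $Q<0$, the number $-qQ$ is Merton's infinite-horizon consumption rate for frozen coefficients. The next theorem assumes that this rate is uniformly positive and uniformly below the terminal rate $1/b$.

**Theorem 3.3.** *Assume* **A)** *and $-1/(qb)<Q_-\le Q\le Q_+<0$. For $\delta\in(0,1)$ there is a constant $C=C(\gamma,\rho,\delta,b,Q_\pm)$, independent of $T$, such that $N_\delta\le C$ if $\rho^2\gamma<1/2$, and*
$$\mathbf n(|Q_+|T)-C\le N_\delta\le\mathbf n(|Q_-|T)+C\qquad\text{if }\rho^2\gamma>1/2 .$$

The upper clock also gives the exact form of the super geometric rate of [1].

**Theorem 3.4.** *Assume* **A)** *and $Q\ge0$. For all $t<T$ and $y\in\mathbb R^m$,*
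$$\lim_{n\to\infty}\big(n!\,|h_n(t,y)-h(t,y)|\big)^{1/n}=\rho^2\gamma\int_t^T\sup_zc^*(u,z)\,du .$$

**Remark 3.1.** The threshold does not appear in Theorem 3.4, so it cannot be detected from the asymptotic rate.

**Remark 3.2.** All the results concern exact iterates started from the terminal condition, as in [1]. Theorem 3.3 determines the coefficient of $T$ only for constant $Q$, and it does not cover $\rho^2\gamma=1/2$.

## 4 Stochastic volatility example

Take $d=m=1$, a constant $r\ge0$ and $\theta(y)=(\mu_0-r)/\sigma(y)$. Suppose that $\sigma$ is bounded away from zero and has a bounded continuous derivative, and that $F$ satisfies **A)**. Let $\gamma=3/4$, as in the numerical example of [1]. The threshold is then $\rho=\sqrt{2/3}$.

Corollary 3.2 gives the following expansions as $b\to0$, with rounded coefficients. They are the same for all $\sigma$, $F$, $\beta$ and $T$.

| $\rho^2$ | $p$ | $N_\delta$ |
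|---|---|---|
| $1/4$ | $3/13$ | $0.682\ln\ell+O(1)$ |
| $8/9$ | $2$ | $1.437\,\ell-1.953\ln\ell+O(1)$ |
| $1$ | $3$ | $1.770\,\ell-1.747\ln\ell+O(1)$ |

For $p=2$ we have $v=4.311\ldots$ and $3/(2\omega)=1.953\ldots$. These are the two constants in the expected height of a random binary search tree [14].

## 5 Properties of the mapping $\mathcal L$

Fix $(t,y)\in\mathcal K$ and put
$$A_s=\frac1q\int_t^sc^*(u,\eta_u)\,du,\qquad \mathcal E_s=\mathcal G_s\,e^{A_s}\,\frac{h(s,\eta_s)}{h(t,y)} .$$
Since $h^{-p}=c^*h$, equation (2.1) shows that $\mathcal E$ is a bounded positive martingale. Let $d\widehat{\mathbf P}=\mathcal E_T\,d\mathbf P$. Let $\mathbf e$ be an independent standard exponential variable, and set
$$\tau=T\wedge\inf\{s\ge t:A_s\ge\mathbf e\}.$$

**Proposition 5.1.** *For $n\ge1$,*
$$\frac{h_n}h(t,y)=\widehat{\mathbf E}\Big(\frac{h_{n-1}}h(\tau,\eta_\tau)\Big)^{-p}.\tag{5.1}$$

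*Proof.* Divide the definition of $\mathcal L_{h_{n-1}}$ by $h(t,y)$. This gives
$$\frac{h_n}h(t,y)=\mathbf E\Big(\mathcal E_Te^{-A_T}+\int_t^T\mathcal E_s\,e^{-A_s}\Big(\frac{h_{n-1}}h(s,\eta_s)\Big)^{-p}dA_s\Big).$$
We may replace $\mathcal E_s$ by $\mathcal E_T$. Since $h_{n-1}=h$ at time $T$, we obtain (5.1). ∎

Put $\iota_n=(-1)^{n+1}$. A *seed* is a smooth function $\tilde a_0$ on $[0,\infty)$ with $\tilde a_0(0)=0$ and $\tilde a_0'>0$. It generates a sequence by the scalar recursion
$$\exp\big(\iota_n\tilde a_n(s)\big)=\mathbf E\exp\big(\iota_n\,p\,\tilde a_{n-1}((s-\mathbf e)_+)\big).\tag{5.2}$$
Each $\tilde a_n$ is nondecreasing and vanishes at $0$, and the recursion preserves order. We write $a_n$ for the sequence with seed $a_0(s)=s$.

**Proposition 5.2.** *Assume that $h\ge h_0$.*

*(i) For $n\ge2$ we have $\Delta_n(t,y)\le a_{n-2}(\overline S(t))$ on $\mathcal K$.*

*(ii) If the inequality $\Delta_n(t,y)\ge\tilde a_n(\underline S(t))$ holds on $\mathcal K$ for $n=0$, then it holds for all $n$.*

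*Moreover, if $Q\ge0$, then $h\ge h_0$ and $\Delta_n(t,y)\ge a_n(\underline S(t))$ for all $n$.*

*Proof.* By (5.1) and induction, $\ln(h_n/h)=\iota_n\Delta_n$. Thus
$$\exp\big(\iota_n\Delta_n(t,y)\big)=\widehat{\mathbf E}\exp\big(\iota_n\,p\,\Delta_{n-1}(\tau,\eta_\tau)\big).\tag{5.3}$$
We have $A_\tau\le\mathbf e$, with equality on $\{\tau<T\}$. Therefore
$$\underline S(\tau)\ge(\underline S(t)-\mathbf e)_+,\qquad \overline S(\tau)\le(\overline S(t)-\mathbf e)_+ .$$
Comparing (5.3) with (5.2) gives (ii) and the induction step in (i). For the first step in (i), note that (5.1) yields $h_2/h\ge\widehat{\mathbf P}(\tau=T)\ge e^{-\overline S(t)}$.

Finally, if $Q\ge0$, then $\mathbf E\,\mathcal E_T=1$ gives $h(t,y)=h_0\,\mathbf E\,\mathcal G_Te^{A_T}\ge h_0e^{\underline S(t)}$. ∎

## 6 Utility of the approximate strategies

The portfolio $\pi_{h_n}$ involves $D_yh_n$, but its efficiency can be bounded without any estimate of this gradient.

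**Proposition 6.1.** *(i) If $\Delta_{n-1}\le\delta$ and $\Delta_n\le\delta$ on $\mathcal K$, then $\mathrm{Eff}_n\ge e^{-(2p+\varepsilon)\delta}$.*

*(ii) If $\Delta_n\ge M$ on $[0,t_1]\times\mathbb R^m$ and $\underline S(0)-\underline S(t_1)\ge M$, then*
$$\mathrm{Eff}_n\le\delta_M+e^{-\varepsilon M},\qquad \delta_M=\max\Big(\frac{e^{-\gamma qM}}{1-\gamma},\frac{e^{-\varepsilon M}}\gamma\Big).$$

*Proof.* Let $f$ be $h$ or $h_n$, let $(\pi,c)=\vartheta_n$, and put $Z_t=X_t^\gamma f^\varepsilon(t,Y_t)$. Apply Itô's formula and complete the square in $\pi$. The terms in $|D_yf|^2$ cancel because $\varepsilon+\gamma q(1-\rho^2)=1$, and the drift of $Z$ equals
$$Z\Big(\varepsilon\,\frac{f_t+\mathcal Af+Qf}f-\gamma c-\frac{\gamma(1-\gamma)}2|\pi-\pi_f|^2\Big).$$
All coefficients are bounded, so the stochastic integral is a martingale. Also $Z_T=b^{1-\gamma}X_T^\gamma$.

(i) Take $f=h_n$. By (2.2), the drift is $-(cX)^\gamma\big(\gamma+(1-\gamma)(h_n/h_{n-1})^p\big)$. Hence $x^\gamma h_n^\varepsilon(0,y)\le e^{2p\delta}J(x,y,\vartheta_n)$, and it remains to use $h_n\ge e^{-\delta}h$.

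(ii) Take $f=h$, so that $Z_0$ is the optimal value, and put $\kappa=c/c^*$. The drift is at most $-Zc^*(1-\gamma+\gamma\kappa)$, while $(cX)^\gamma=Zc^*\kappa^\gamma$.

On $[0,t_1]$ we have $|\ln\kappa|\ge qM$, so $\kappa^\gamma\le\delta_M(1-\gamma+\gamma\kappa)$. The expected utility collected before $t_1$ is therefore at most $\delta_MZ_0$.

The inequality $\kappa^\gamma\le1-\gamma+\gamma\kappa$ always holds, so the remaining expected utility is at most $\mathbf EZ_{t_1}$. Since the drift is at most $-(1-\gamma)Z\inf_yc^*$, we have $\mathbf EZ_{t_1}\le e^{-\varepsilon M}Z_0$. ∎

## 7 Properties of the scalar recursion

**Proposition 7.1.** *For every $\delta\in(0,1)$ there is $C=C(p,\delta)$ such that, for all $s\ge0$:*

*(i) $a_n(s)\le\delta$ if $n\ge\mathbf n(s)+Cw(s)$;*

*(ii) $a_n(s)\ge1/\delta$ if $0\le n\le\mathbf n(s)-Cw(s)$.*

*(iii) If $p>1$, then for every seed there is a constant $\tilde C$ such that, whenever $\mathbf n(s)\ge\tilde C$, we have $\tilde a_n(s)>1$ for some $n\ge\mathbf n(s)-\tilde C$.*

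We begin with facts common to all $p$. Differentiating (5.2) gives
$$1+\iota_n\tilde a_n'=\exp\big(\iota_n(p\tilde a_{n-1}-\tilde a_n)\big),\qquad n\ge1.\tag{7.1}$$
Thus the slopes $k_n=\tilde a_n'$ satisfy $1+\iota_nk_n>0$ and
$$k_n'=(1+\iota_nk_n)(pk_{n-1}-k_n),\qquad k_n(0)=0,\qquad n\ge1.\tag{7.2}$$
By induction, $k_n>0$ on $(0,\infty)$.

The difference $D_n=pk_{n-1}-k_n$ solves $D_n'=pk_{n-1}'-(1+\iota_nk_n)D_n$ with $D_n(0)\ge0$. Hence, if $k_0$ is constant, induction gives
$$k_n'\ge0,\qquad k_n\le pk_{n-1}.\tag{7.3}$$
In particular, for the seed $a_0(s)=s$, we have $k_n\le1$ for even $n$ and $k_n\le p$ for odd $n$.

It suffices to prove (i) and (ii) for large $s$. Indeed, $a_n$ is nondecreasing, and the range in (ii) is empty for bounded $s$ once $C$ is large.

### 7.1 The case $p<1$

By (7.3), $k_n\le p^n$. By (7.1),
$$pa_{n-1}-a_n\le-\ln(1-k_n)\le \frac{p^n}{1-p}.$$
Therefore
$$p^n\Big(s-\frac n{1-p}\Big)\le a_n(s)\le p^ns,$$
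which proves (i) and (ii).

### 7.2 The case $p>1$

For a large constant $u_0\ge3/\omega$, put
$$u=u_0+vs,\qquad \xi_n(s)=n-vs+\frac3{2\omega}\ln\frac u{u_0}.$$
Then
$$-v\le\xi_n'\le-v/2,\qquad \sup_{n,s}|\xi_n(s)-n+\mathbf n(s)|<\infty.\tag{7.4}$$
Let $z_n(s)=e^{-\omega\xi_n}G(u,\xi_n)$ for a smooth function $G$. The relations $pe^\omega=v$ and $v(1-\omega)=1$ give
$$z_n'+z_n-pz_{n-1}=ve^{-\omega\xi_n}(\mathcal MG)(u,\xi_n),\tag{7.5}$$
where
$$\mathcal MG=G_u-\big(G(u,\xi-1)-G+G_\xi\big)-\frac3{2u}G+\frac3{2\omega u}G_\xi .$$
The following lemma is proved in the Appendix.

**Lemma 7.2.** *For every $\nu>0$ there are $L>0$, $u_0\ge3/\omega$ and smooth functions $G^\pm$ on $\{u\ge u_0,\ \xi\ge-1\}$ with the following properties.*

*(a) Everywhere $G^+>0$ and $|G^+_\xi|\le\nu G^+$. For $\xi\le0$, $G^+\ge p+2$. For $\xi\ge0$, $G^+\le\xi+L$ and $\mathcal MG^+\ge0$.*

*(b) For $\xi\le0$, $G^-<0$; also $G^-(u_0,\xi)<0$ for large $\xi$. For $3L\le\xi\le3L+1$, $G^-\ge1$. For $\xi\ge0$, $G^-\le2\xi+1$ and $\mathcal MG^-\le-\frac{\omega^2}8e^{-\omega\xi/2}$.*

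**Upper bound.** For odd $n$, the quadratic term in (7.2) has the wrong sign for a comparison with the linear equation. We compensate for it at the even steps. Since $e^\omega>1+\omega$, we can choose $\varkappa$ with
$$\omega e^{-\omega}<\varkappa<\frac\omega{1+\omega}<\frac12 .$$
For $R>0$ put $\Lambda=pR-1$. At $R=e^\omega$ we have $pR=v$ and $\Lambda=v\omega$, so that
$$\Lambda<\varkappa pR^2,\qquad \varkappa pR<(1-\varkappa)\Lambda.\tag{7.6}$$
Fix $\nu$ such that (7.6) holds whenever $|\ln R-\omega|\le\nu$. Define $z_n$ with $G=G^+$, and set
$$\bar k_n=z_n\quad(n\text{ odd}),\qquad \bar k_n=\frac{z_n}{1+\varkappa z_n}\quad(n\text{ even}).$$

Suppose that $n\ge1$ and $\xi_n\ge0$. Write $z=z_n$ and $R=z_{n-1}/z_n$. By Lemma 7.2(a) and (7.5), the inequalities (7.6) hold and $z'\ge\Lambda z$. For odd $n$, the first inequality in (7.6) gives
$$(1+\bar k_n)(p\bar k_{n-1}-\bar k_n)=z\,\frac{(1+z)(\Lambda-\varkappa Rz)}{1+\varkappa Rz}\le\Lambda z\le\bar k_n' .$$
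For even $n$, the second one gives
$$(1-\bar k_n)(p\bar k_{n-1}-\bar k_n)=z\,\frac{(1-(1-\varkappa)z)(\Lambda+\varkappa pRz)}{(1+\varkappa z)^2}\le\frac{\Lambda z}{(1+\varkappa z)^2}\le\bar k_n' .$$

We claim that $k_n=a_n'$ satisfies $k_n\le\bar k_n$ wherever $\xi_n\ge-1$. If $-1\le\xi_n\le0$, then $z_n\ge p+2$. Hence $\bar k_n\ge p$ for odd $n$ and $\bar k_n\ge1$ for even $n$, and the claim holds there. This covers $n=0$.

For $n\ge1$, the set $\{s:\xi_n(s)\ge0\}$ is an interval starting at $0$, on which $\xi_{n-1}\ge-1$. On this interval the induction hypothesis gives
$$k_n'\le(1+\iota_nk_n)(p\bar k_{n-1}-k_n).$$
The function $\bar k_n$ satisfies the opposite inequality, and $k_n(0)=0\le\bar k_n(0)$. Comparison for scalar differential equations proves the claim.

Integrating and using (7.4), we obtain for $\xi_n(s)\ge0$
$$a_n(s)\le\frac2v\int_{\xi_n(s)}^\infty(\xi+L)e^{-\omega\xi}d\xi .$$
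Together with (7.4), this proves (i).

**Lower bound.** Take any seed, with slopes $k_n$. Now define $z_n$ with $G=\mu G^-$, where $\mu>0$ is small, and let $z_n^+=\max(z_n,0)$.

Suppose that $n\ge1$ and $\xi_n\ge0$. Then $z_n^+$ and $z_{n-1}^+$ are at most $C\mu(1+\xi_n)e^{-\omega\xi_n}$, while the right side of (7.5) is at most $-\frac18\mu v\omega^2e^{-3\omega\xi_n/2}$. For small $\mu$ we therefore have $z_n\le1$ and
$$z_n'\le pz_{n-1}-z_n-z_n^+(pz_{n-1}^++z_n^+).$$
In particular,
$$z_n'\le(1+\iota_nz_n)(pz_{n-1}^+-z_n)\qquad\text{wherever }z_n>0 .$$

Only finitely many $z_n(0)$ are positive, so we may also assume that $z_n(0)\le k_n(1)$ for all $n$. Moreover, $z_n<0$ when $-1\le\xi_n\le0$. The same induction as above now gives
$$k_n(1+s)\ge z_n(s)\qquad\text{wherever }\xi_n(s)\ge-1 .$$

If $n\ge3L+1$, then $\xi_n$ stays in $[3L,3L+1]$ during a time interval of length at least $1/v$. Let $s_n$ be the right end of this interval. For the finitely many other $n$, put $s_n=0$. By Lemma 7.2(b), there is $\mu_1>0$ such that for all $n$
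$$\xi_n(s_n)\ge0,\qquad k_n(1+s_n)\ge\mu_1,\qquad \tilde a_n(1+s_n)\ge\mu_1 .$$
By (7.4), for every $D>0$ there is $C_D$ such that
$$n\le\mathbf n(s)-C_D\quad\Longrightarrow\quad s\ge1+s_n+D.\tag{7.7}$$
For the seed $a_0(s)=s$ the slopes are nondecreasing. Hence $a_n(s)\ge\mu_1D$ in the situation of (7.7), which proves (ii).

To prove (iii), let $\hat a_j$ be generated by the seed $\mu_1(1-e^{-s})$. By (5.2), $\hat a_j(\infty)=\mu_1p^j$, so we can fix $j$ and $D$ with $\hat a_j(D)>1$.

For even $n$ we have $\tilde a_n(s)\ge\hat a_0((s-1-s_n)_+)$. The recursion preserves order and commutes with right shifts. Therefore $\tilde a_{n+j}(s)>1$ for $s\ge1+s_n+D$. It remains to take the largest even $n\le\mathbf n(s)-C_D$.

### 7.3 The case $p=1$

In this case $a_n$ is nonincreasing in $n$, by (7.3).

**Upper bound.** For $0<\lambda\le1/20$, define $g$ on $\mathbb R$ by
$$g'=g\Big(\lambda+\frac{\min(g,1)^2}{20}\Big),\qquad g(0)=1 .$$
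Put $\Phi(s)=\int_{-\infty}^sg$, $\Psi=\Phi+\ln(1+g)$ and $\sigma=2-\lambda-4\lambda^2$. Clearly $1+\Phi'=e^{\Psi-\Phi}$. We claim that
$$1-\Psi'(s)\le e^{\Psi(s)-\Phi(s+\sigma)}.\tag{7.8}$$

The left side equals $(1-g^2-g')/(1+g)$, so we may assume that $g^2+g'<1$ at $s$. Then (7.8) reads
$$\Phi(s+\sigma)-\Phi(s)\le2\ln(1+g)-\ln(1-g^2-g').$$
The right side is at least
$$\ln\frac{1+g}{1-g}+g'\ge g\big(2+\lambda+\tfrac23g^2\big).$$
On $[s,s+2]$ the function $g^2$ grows by a factor of at most $e^{2/5}<2$. So on this interval $g'/g\le\lambda_1:=\lambda+g^2(s)/10\le3/20$. The left side is therefore at most
$$g\int_0^\sigma e^{\lambda_1u}du\le g\,(\sigma+2\lambda_1+2\lambda_1^2)\le g\,\big(2+\lambda+\tfrac14g^2\big).$$
This proves (7.8).

Since $a_1(s)\le s\le\Phi(s)$, comparison in (7.1) gives, by induction on $j\ge1$,
$$a_{2j}(s)\le\Psi(s-j\sigma),\qquad a_{2j+1}(s)\le\Phi(s-j\sigma).$$
For $s<0$, solving the equation for $g^{-2}$ gives $g^{-2}\ge(e^{-2\lambda s}-1)/(20\lambda)$. Hence
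$$\Phi(s)\le\sqrt{20/\lambda}\,\arcsin e^{\lambda s}\le8\lambda^{-1/2}e^{\lambda s},\qquad s<0 .$$

For large $s$ choose $\lambda=\sqrt{\ln(1+s)/(2s)}$, so that $\mathbf n(s)=s(1+\lambda)$. If $2j\ge\mathbf n(s)$, then
$$\lambda(s-j\sigma)\le-\tfrac12\lambda^2s+O(\lambda^3s)=-\tfrac14\ln s+o(1).$$
Thus $a_{2j+1}(s)=O((\ln s)^{-1/4})$, which proves (i).

**Lower bound.** Take the seed $\tilde a_0(s)=\mu s$ with $0<\mu<1$, and put $\nu=(1-\mu^2)^{-1}$. By (7.3), $k_n\le\mu$ and $k_n'\ge0$. For even $n\ge2$, two applications of (7.1) give
$$\tilde a_{n-2}=\tilde a_n+\ln\frac{1+k_n}{1-k_n}+\ln\Big(1+\frac{k_n'}{1-k_n^2}\Big)\le\Big(1+\nu\frac d{ds}\Big)^2\tilde a_n .$$
Let $\Gamma_n$ be a sum of $n$ independent standard exponential variables. Since $\tilde a_n(0)=\tilde a_n'(0)=0$, integrating these inequalities yields
$$a_n(s)\ge\tilde a_n(s)\ge\mu\,\mathbf E(s-\nu\Gamma_n)_+\qquad(n\text{ even}).$$
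For a given large $s$, the choice $\mu=s^{-1/4}$ gives $a_n(s)\ge s^{1/4}\,\mathbf P(\Gamma_n\le s-2\sqrt s)$.

Take an even $n=\mathbf n(s)-3\sqrt s+O(1)$. Then $s-2\sqrt s=n-\zeta\sqrt n$ with $\zeta=\sqrt{\frac12\ln s}-1+o(1)$. Cramér's theorem [7, XVI.7] states that
$$\mathbf P(\Gamma_n\le n-\zeta\sqrt n)\sim \frac{e^{-\zeta^2/2}}{\zeta\sqrt{2\pi}}\qquad\text{if }\zeta\to\infty,\ \zeta=o(n^{1/6}).$$
Consequently $a_n(s)\ge e^{(1+o(1))\zeta}\to\infty$. Monotonicity in $n$ gives (ii), and Proposition 7.1 is proved. ∎

## 8 Proofs

### 8.1 Proof of Theorem 3.1 and Corollary 3.2

By Proposition 5.2, $\sup_{\mathcal K}\Delta_n\le a_{n-2}(s_+)$. Apply Proposition 7.1(i) with a smaller $\delta$, and then Proposition 6.1(i). This proves part (i), using only that $h\ge h_0$.

For part (ii), choose $M\ge1/\delta$ with $\delta_M+e^{-\varepsilon M}\le\delta$. The function $\mathbf n$ is Lipschitz and vanishes at $0$, and $w\ge1$ is nondecreasing. Hence, for large $C$, the assumption on $n$ forces $s_-\ge M$, and Proposition 7.1(ii) gives $a_n(s_--M)\ge M$.

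Define $t_1$ by $\underline S(t_1)=\underline S(0)-M$. By Proposition 5.2, $\Delta_n\ge M$ on $[0,t_1]\times\mathbb R^m$. Proposition 6.1(ii) completes the proof of the theorem.

By (3.1), we may take $s_+=s_*$ and $s_-=(s_*-T\sup Q)_+$. This gives the bounds in the corollary. For the lower bound on the supremum over markets, take any market with $T\sup Q\le1$. ∎

### 8.2 Proof of Theorem 3.3

Let $g_\pm$ solve $g_\pm'=1+qQ_\pm g_\pm$ with $g_\pm(0)=b$. These functions are strictly increasing, concave and bounded. By comparison,
$$g_-(T-t)\le h^q(t,y)\le g_+(T-t).$$
Thus $h\ge h_0$, and $\Delta_0$ is bounded uniformly in $T$. By (5.3), $\sup\Delta_n\le p^n\sup\Delta_0$. This is the contraction argument of [8], and it settles the case $p<1$.

Let $p>1$. In (3.1) we have $S_{Q_\pm}=|Q_\pm|T+O(1)$. The upper bound therefore follows from Propositions 5.2(i) and 7.1(i).

For the lower bound, note that $c^*\le1/b$, so $T-t\ge qb\,\underline S(t)$. By concavity of $\ln g_-$, there is $\mu>0$, independent of $T$, such that
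$$\Delta_0(t,y)\ge\frac1q\ln\frac{g_-(qb\,\underline S(t))}b\ge\mu\big(1-e^{-\underline S(t)}\big).$$
Apply Propositions 5.2(ii) and 7.1(iii) to the seed $\mu(1-e^{-s})$, at $s=S_{Q_+}$. ∎

### 8.3 Proof of Theorem 3.4

Put $e_n=|h_n/h-1|$ and $d_n=\sup_{\mathcal K}\Delta_n$. Define the positive operator
$$\mathcal Rf(t,y)=\widehat{\mathbf E}\,f(\tau,\eta_\tau)\mathbf 1_{\{\tau<T\}} .$$
Since $h_n-h$ has constant sign, (5.1) and the mean value theorem give
$$pe^{-qd_n}\mathcal Re_n\le e_{n+1}\le pe^{qd_n}\mathcal Re_n .$$
By Theorem 3.1, $d_n\to0$. Hence $e_n=p^ne^{o(n)}\mathcal R^ne_0$.

Since $Q\ge0$, we have $h_0/h\le h_0\,\mathbf E\mathcal G_T/h=\widehat{\mathbf P}(\tau=T)$. Thus $\mathcal R1\le e_0\le1$, and $\mathcal R^ne_0$ lies between $\mathcal R^{n+1}1$ and $\mathcal R^n1$.

By the Markov property, $\mathcal R^n1(t,y)=\widehat{\mathbf P}(\Gamma_n<A_T)$, where $\Gamma_n$ is independent of $\eta$. Therefore
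$$e^{-\overline S(t)}\,\widehat{\mathbf E}A_T^n\le n!\,\mathcal R^n1(t,y)\le\widehat{\mathbf E}A_T^n .$$
It follows that $(n!\,e_n(t,y))^{1/n}\to p\operatorname{ess\,sup}A_T$.

The law of $\eta$ is equivalent to that of a Brownian motion with variance $\beta^2$ started at $y$. So it charges every nonempty open set of continuous paths from $y$. The function $c^*$ is bounded and uniformly continuous. Hence, outside a set of times of arbitrarily small measure, such a path can follow near-maximizers of $c^*(u,\cdot)$. This shows that $\operatorname{ess\,sup}A_T=\overline S(t)$. Finally, $p/q=\rho^2\gamma$. ∎

## 9 Appendix: proof of Lemma 7.2

Let $u\ge1$ and $\zeta=\xi/\sqrt u$. For a constant $M\ge1$ put
$$\varphi=\xi e^{-\zeta^2/2},\qquad \chi=(1+\zeta^2)^{-2},\qquad \psi=\chi-Mu^{-1/2}\varphi .$$
For the operator $\mathcal M_0=\partial_u-\frac12\partial_\xi^2-\frac3{2u}$, direct calculation gives $\mathcal M_0\varphi=0$ and
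$$u\,\mathcal M_0\psi=\Big(\frac12-\frac{12\zeta^2}{(1+\zeta^2)^2}\Big)\chi+\frac M2\,\zeta e^{-\zeta^2/2}.$$
For $\zeta\ge0$, the bracket is at least $1/4$ outside a compact subset of $(0,\infty)$. We can thus fix $M$ so that $\mathcal M_0\psi\ge\chi/(4u)$ for $\xi\ge0$.

By Taylor's formula,
$$|(\mathcal M-\mathcal M_0)G|\le\frac16\sup_{[\xi-1,\xi]}|G_{\xi\xi\xi}|+\frac3{2\omega u}|G_\xi| .$$
The right side is $O(\chi/u)$ for $G=\varphi$ and $O(\chi/u^{3/2})$ for $G=\psi$. So there is $C_1$ such that, for $\xi\ge0$ and all large $u$,
$$|\mathcal M\varphi|\le C_1\frac\chi u,\qquad \mathcal M\psi\ge\frac\chi{5u}.$$
We also have
$$\mathcal Me^{-\omega\xi/2}\le-\big(e^{\omega/2}-1-\omega/2\big)e^{-\omega\xi/2}\le-\frac{\omega^2}8e^{-\omega\xi/2}.$$

Choose first a large $L\ge\max(8,5C_1)$, and then a large $u_0\ge\max(LM,3L+1)^2$. Define
$$G^+=\varphi+L\psi=(1-LMu^{-1/2})\varphi+L\chi,$$
$$G^-=\varphi-L\psi+e^{-\omega\xi/2}=(1+LMu^{-1/2})\varphi-L\chi+e^{-\omega\xi/2}.$$
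The inequalities for $\mathcal MG^\pm$ follow from the preceding estimates. The upper bounds on $G^\pm$ for $\xi\ge0$ follow from $LMu^{-1/2}\le1$.

For $-1\le\xi\le0$ we have $-1\le\varphi\le0$ and $\chi\ge1/4$. Hence $G^+\ge(L-4)\chi$ for all $\xi\ge-1$. Moreover, $|\varphi_\xi|\le C_2\chi$ with an absolute constant $C_2$, and $|\chi_\xi|\le2u^{-1/2}\chi$. Thus $|G_\xi^+|\le(C_2+2)\chi$. For large $L$ this proves (a).

For $-1\le\xi\le0$ we have $G^-\le-L/4+e^{1/2}<0$. For $u=u_0$ and large $\xi$, the term $-L\chi$ dominates the other two. For $3L\le\xi\le3L+1$ we have $\zeta\le1$, so $G^-\ge(3e^{-1/2}-1)L\ge1$. This proves (b). ∎
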